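# Tight Hardness of Compressing Sound Decision Diagrams with Superoptimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** A sound decision diagram stores the near-optimal solutions of an integer program, along with spurious solutions that are recognizable by their high cost. Serra and Hooker showed that sound reduction finds a smallest such diagram. They raised the possibility that *two-sided* sound diagrams, which also admit superoptimal solutions, are smaller. We determine how much can be saved, and how much of the saving can be found efficiently, in the worst case for a fixed variable ordering. Admitting $k$ distinct superoptimal objective values reduces the number of nodes by a factor of at most $k+1$. For fixed $k$ and small fixed $\varepsilon>0$, given a 0–1 program and its sound-reduced diagram with $N$ nodes, it is NP-hard to distinguish whether this factor is nearly attained or every two-sided sound diagram has at least $(1-\varepsilon)N$ nodes. Sound reduction therefore has the best possible approximation ratio unless P = NP. With no limit on $k$, it is NP-hard to distinguish whether $N^{\varepsilon}$ nodes suffice or $(1-\varepsilon)N$ are needed. The same gap holds for minimizing an ordered binary decision diagram whose values matter only on one hyperplane.

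**Keywords** decision diagrams · integer programming · postoptimality · hardness of approximation

## 1 Introduction

A data structure for near-optimal solutions can afford to contain wrong entries if they are easy to recognize. Sound decision diagrams [8,14] are based on this idea. Given the optimal value $z^*$ of a minimization problem and a tolerance $\Delta$, a sound diagram must be correct on assignments of cost at most $z^*+\Delta$ and may treat the others arbitrarily. Serra and Hooker [14] proved that this freedom is easy to exploit in full. After useless nodes and arcs are removed, a merging operation called *sound reduction* leads to a smallest sound diagram for the given variable ordering.

Assignments of cost less than $z^*$ are just as easy to recognize. Section 6 of [14] accordingly defines *two-sided* sound diagrams, which need only be correct for costs in $[z^*,z^*+\Delta]$, and suggests that they might be smaller. It sets them aside because a basic query on them encodes subset sum. That objection disappears when the costs are small integers, since dynamic programming then answers the query. It remains to ask how much smaller these diagrams can be, and whether small ones can be found.

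An example shows that much is at stake. The problem

$$
\begin{array}{ll}
\text{minimize} & \sum_{i=1}^d 2^{i-1}(x_i-x_{d+i})\\
\text{subject to} & x_i\ge x_{d+i},\quad i=1,\dots,d\\
& x\in\{0,1\}^{2d}
\end{array}\tag{1}
$$

has optimal value 0, attained when the two halves of $x$ are equal. For $\Delta=0$, a sound diagram must remember the first half, and the smallest one has $3\cdot2^d-2$ nodes. Yet the diagram with $2d+1$ nodes that represents all of $\{0,1\}^{2d}$ is two-sided sound, because its paths of cost 0 are exactly the optimal solutions.

We show that, in the worst case, essentially none of this kind of saving can be obtained efficiently unless P = NP. Fix $\Delta\ge0$ and $0<\varepsilon<1/3$. Suppose we are given a 0–1 program, a variable ordering, and a smallest sound diagram, which has $N$ nodes.

- A two-sided sound diagram with at most $k$ distinct superoptimal values has at least $N/(k+1)$ nodes (Theorem 1).
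- For every fixed $k\ge1$, it is NP-hard to distinguish whether such a diagram with at most $(1+\varepsilon)N/(k+1)$ nodes exists, or every two-sided sound diagram has at least $(1-\varepsilon)N$ nodes (Theorem 2).
- It is NP-hard to distinguish whether a two-sided sound diagram with at most $N^\varepsilon$ nodes exists, or every one has at least $(1-\varepsilon)N$ nodes (Theorem 3).

Each gap spans nearly the whole range of possible sizes. In particular, it is NP-hard to improve on sound reduction by one percent, even when a diagram with $N^{0.01}$ nodes is promised to exist. The hard instances have integer costs of polynomial magnitude, so the subset sum obstacle plays no part. All of their feasible solutions are optimal.

After a review of related work, Section 3 gives definitions and bounds the possible saving. Section 4 introduces a class of problems modeled on (1) and converts them to 0–1 programs. Sections 5 and 6 prove the two hardness theorems, and Section 7 transfers the second one to ordinary binary decision diagrams. We close with some open questions.

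## 2 Related Work

Sound diagrams were introduced by Hadžić and Hooker [8]. Sound reduction, its optimality, and two-sided soundness are due to Serra and Hooker [14]. Their NP-completeness theorem concerns querying a given diagram with large weights. We know of no earlier result on the size or the minimization of two-sided sound diagrams. An analogue of the one-sided theory exists for cover automata [2], which may err on words above a given length and can be minimized in polynomial time.

Two-sided minimization is a special case of minimizing an ordered binary decision diagram (OBDD) whose values are prescribed only on a *care set*. For arbitrary care sets this is known to be hard, whether the input consists of diagrams [13], a list of examples [9], or a truth table [10]. Pitt and Warmuth [11] proved strong inapproximability for the corresponding problem on automata. The strongest result we know is due to Chalermsook, Laekhanukit and Nanongkai [3]. For a sample of size $n$, it is NP-hard to distinguish whether a consistent acyclic automaton with $n^\varepsilon$ states exists, or every consistent deterministic automaton has at least $n^{1-\varepsilon}$ states.

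Theorem 3 goes further in two respects. Its lower bound is a $1-\varepsilon$ fraction of the size of a solution already in hand, so it excludes even a constant-factor saving. Also, for $\Delta=0$ its care set is a single hyperplane that depends only on the size of the source instance. The usual method, which encodes the edges of a graph as pairs of prefixes that cannot share a node, is not directly available here, because two prefixes of different cost never conflict. Our input is a diagram and not an explicit sample, so our results do not imply those of [3].

We borrow two devices. Reading a tuple of vertices while storing only their colors is in the spirit of the graph products of [3]. The use of color permutations to cover all answers in a two-player coloring game comes from Feige et al. [6]; see also [4, Theorem 2.4]. The hardness results from which we reduce are stated where they are needed.

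## 3 Two-Sided Sound Decision Diagrams

We consider problems

$$\min\{f(x)\mid x\in S\},\qquad f(x)=\sum_{j=1}^n f_j(x_j),\tag{P}$$

where $\emptyset\ne S\subseteq S_1\times\dots\times S_n$ and the domains $S_j$ are finite. Let $z^*$ be the optimal value and $S(\Delta)=\{x\in S\mid f(x)\le z^*+\Delta\}$. The variable ordering is fixed throughout.

A *decision diagram* $D$ has node layers $U_1=\{r\},U_2,\dots,U_{n+1}=\{t\}$. An arc leaving $U_j$ enters $U_{j+1}$, has a label $v\in S_j$, and has weight $f_j(v)$. Arcs with the same tail have different labels. Nodes on no $r$–$t$ path are always discarded. We write $\mathrm{Sol}(D)$ for the set of assignments spelled by $r$–$t$ paths and $|D|$ for the number of nodes. The weight of an arc or path $p$ is $w(p)$, and $w(u,t)$ is the least weight of a $u$–$t$ path.

The diagram is *exact* if $\mathrm{Sol}(D)=S(\Delta)$. It is *two-sided sound* if

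$$\mathrm{Sol}(D)\cap\{x\mid z^*\le f(x)\le z^*+\Delta\}=S(\Delta).$$

We call a two-sided sound diagram *$k$-sound* if its $r$–$t$ paths have at most $k$ distinct weights below $z^*$. With integer costs, this holds whenever $w(r,t)\ge z^*-k$. The 0-sound diagrams are the *sound* diagrams of [14].

Let $s_k$ be the least number of nodes in a $k$-sound diagram, and $s_\infty$ the least number in a two-sided sound diagram. Then $s_0\ge s_1\ge\dots\ge s_\infty$, and sound reduction attains $s_0$ [14, Theorem 3]. The familiar technique of adding cost to the state bounds the rate at which this sequence can fall.

**Theorem 1** *For every problem (P), tolerance $\Delta\ge0$ and integer $k\ge0$, we have $s_0\le(k+1)s_k$.*

*Proof* Let $D$ be $k$-sound. For an $r$–$u$ path $p$, put

$$\beta(p)=\min\{z^*,\,w(p)+w(u,t)\}.$$

Since $w(p)+w(u,t)$ is the weight of an $r$–$t$ path, $\beta$ takes at most $k+1$ values. For an arc $a$ from $u$ to $v$, the quantity $\bar w(a)=w(a)+w(v,t)-w(u,t)$ is nonnegative. Appending $a$ to $p$ therefore gives

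$$\beta(pa)=\min\{z^*,\,\beta(p)+\bar w(a)\}.$$

Form a layered graph on the pairs $(u,\beta(p))$, with arcs copied from $D$ according to this rule. An $r$–$t$ path $p$ of $D$ leads to $(t,z^*)$ exactly when $w(p)\ge z^*$. Taking $(t,z^*)$ as the terminal gives a sound diagram with at most $(k+1)|D|$ nodes. □

The construction takes time polynomial in $k$ and the size of $D$. Any query that is tractable on sound diagrams is thus tractable on $k$-sound diagrams when $k$ is polynomially bounded.

In the hardness results, an *instance* consists of a 0–1 linear program with integer data, a variable ordering, and a smallest sound diagram. We write $N$ for the number of nodes in that diagram. Supplying it removes any difficulty due to solving the program or compiling its solutions.

## 4 Tagged Problems

Let $K=\lfloor\Delta\rfloor+1$. In a *tagged problem*, the first $d$ variables form a *tag* $g\in\{0,\dots,m-1\}^d$, and $d$ later variables form a *copy* $g'$ with the same range. Every feasible solution satisfies $g'=g$, and the objective is

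$$f(x)=K\sum_{i=1}^d m^{i-1}(g_i-g_i').$$

Thus $z^*=0$ and $S(\Delta)=S$. Moreover, $f(x)\in[0,\Delta]$ exactly when $g=g'$. So $D$ is two-sided sound if and only if

$$x\in\mathrm{Sol}(D)\iff x\in S\qquad\text{for all }x\text{ with }g=g'.\tag{2}$$

Consider a layer that comes after all of $g$ and before all of $g'$. A *prefix* $p$ is an assignment to the variables preceding this layer, and its set of *completions* is $\mathrm{Comp}(p)=\{\sigma\mid(p,\sigma)\in S\}$. We consider only prefixes that have a completion. In a two-sided sound diagram, each of them spells a unique path from $r$. We say that the prefix, and also its tag, *reaches* the last node of that path.

**Lemma 1** *Suppose prefixes $p$ and $\tilde p$ reach the same node of a two-sided sound diagram $D$ for a tagged problem.*

*(a) If they have the same tag, then $\mathrm{Comp}(p)=\mathrm{Comp}(\tilde p)$.*

*(b) If $D$ is sound, then they have the same tag.*

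*Proof* For any $\sigma\in\mathrm{Comp}(p)$, we have $(\tilde p,\sigma)\in\mathrm{Sol}(D)$. If the tags agree, this assignment is feasible by (2), and (a) follows by symmetry. If the tags differ, we may assume that $\tilde p$ costs less than $p$. Then $(\tilde p,\sigma)$ has negative cost, so $D$ is not sound. □

Our problems will be described by *nogoods*, that is, forbidden partial assignments. The next lemma converts them to 0–1 programs while nearly preserving the ratios between the sizes $s_k$. Let $S_{\max}$ be the size of the largest domain.

**Lemma 2** *Let (P) have integer costs and be described by a list of nogoods, and let $P\ge2$ be an integer. In time polynomial in $P$ and the length of the description, one can construct a 0–1 linear program whose minimum diagram sizes $\hat s_k$ satisfy*

$$P\,s_k\le\hat s_k\le(P+S_{\max}^2)\,s_k\qquad\text{for }k=0,1,\dots,\infty.$$

*Proof* Replace $x_j$ by a block of binary variables $x_{jv}$, $v\in S_j$, with costs $f_j(v)$ and the constraint $\sum_v x_{jv}=1$. A nogood $(x_j=v_j)_{j\in J}$ becomes $\sum_{j\in J}x_{jv_j}\le|J|-1$. Before each block, and after the last, insert $P-1$ *padding variables* that have cost zero and are constrained to be zero. The padding defines $n+1$ disjoint runs of $P$ layers each. Every assignment $x$ has an encoding $\hat x$ of the same cost, and the new feasible set is $\{\hat x\mid x\in S\}$.

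Given a $k$-sound diagram $D$ for (P), replace each node by a path of $P$ nodes joined by 0-arcs. Replace its outgoing arcs by paths that spell the corresponding unit vectors, with common initial segments merged. This adds at most $S_{\max}^2$ further nodes per node of $D$. The result represents exactly the encodings of $\mathrm{Sol}(D)$, which proves the upper bound.

Conversely, let $\hat D$ be $k$-sound for the 0–1 program. Select a smallest layer in each run, taking the root in the first run and the terminal in the last. Join a node of the $j$th selected layer to a node of the next, by an arc labeled $v$, if the path between them spells zeros, the unit vector for $v$, and zeros. The resulting diagram $D$ has $\mathrm{Sol}(D)=\{x\mid\hat x\in\mathrm{Sol}(\hat D)\}$. It is therefore $k$-sound, and $P|D|\le|\hat D|$. □

In a tagged problem and in its 0–1 version, all feasible solutions are optimal. If we delete from a sound diagram the arcs that lie on no shortest $r$–$t$ path, only shortest paths remain, and the diagram becomes exact (compare [14, Theorem 1]). The smallest sound diagram is thus the reduced exact diagram, which is computable in polynomial time from any exact diagram [1]. Both reductions below provide an exact diagram of polynomial size, so they can supply the diagram required in an instance.

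## 5 A Fixed Number of Superoptimal Values

We now show that the factor $k+1$ in Theorem 1 can be approached, and that it is hard to detect when this happens.

Let $G=(V,E)$ be a 5-regular graph, and call the endpoints of an edge $e(1)$ and $e(2)$. Let $\Pi$ be the group of permutations of $\{1,2,3\}$. We identify $\sigma\in\Pi$ with the proper coloring of an edge that gives its endpoints the colors $\sigma(1)$ and $\sigma(2)$. Operations on tuples are coordinatewise. Thus $e\in E^R$, $\sigma\in\Pi^R$ and $b\in\{1,2\}^R$ determine $e(b)\in V^R$ and $\sigma(b)\in\{1,2,3\}^R$.

In the *$R$-fold coloring game*, $e\in E^R$ and $b\in\{1,2\}^R$ are drawn uniformly and independently. The first player sees $e$ and answers $\sigma\in\Pi^R$. The second sees only $e(b)$ and answers $c\in\{1,2,3\}^R$. They win if $c=\sigma(b)$. They may use shared or private randomness, which does not increase the best winning probability. The following combines [6, Proposition 15] with the parallel repetition theorem [12]; see [4, Section 2].

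**Fact 1** *There is a constant $\theta<1$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs on which, for every $R$, the $R$-fold game is won with probability at most $\theta^R$.*

Fix integers $k\ge1$ and $C\ge4$. Put $\lambda=k(k+1)(C+2)$, and choose a constant $R$ with

$$k\sqrt{\lambda\theta^R}\le1/C.\tag{3}$$

Let $\Omega=(E^R\times\Pi^R)^k$, $A=|\Omega|$ and $B=k|V|^R6^R$. An *idle* variable is one with a single possible value. We define a tagged problem with the following variables, in order:

1. a tag $g\in\{0,\dots,k\}$;
2. a variable $\omega=((e^1,\sigma^1),\dots,(e^k,\sigma^k))\in\Omega$, followed by $CB-1$ idle variables;
3. a variable $(i,b)\in\{1,\dots,k\}\times\{1,2\}^R$, followed by $A-1$ idle variables;
4. the copy $g'$, and a variable $y\in V^R\times(\Pi^R\cup\{1,2,3\}^R)$.

An assignment is feasible when $g'=g$ and $y$ equals the *required value*

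$$
Y_g(\omega,i,b)=\begin{cases}(e^i(b),\,\sigma^i)&\text{if }i>g,\\ (e^i(b),\,\sigma^i(b))&\text{if }i\le g.\end{cases}
$$

Polynomially many nogoods describe these conditions. The $CB$ layers between $\omega$ and $(i,b)$ are the *upper layers*. The $A$ layers between $(i,b)$ and $g'$ are the *lower layers*. Most of the nodes of a smallest sound diagram lie in the upper layers. We will see that different tags can share many nodes there, without inflating the lower layers, only if the players have a good strategy.

**Lemma 3** *In a two-sided sound diagram, prefixes with the same tag and different values of $\omega$ reach different nodes of each upper layer. Furthermore,*

$$(k+1)CAB\le s_0\le(k+1)(C+2)AB.$$

*Proof* The completions of such a prefix determine $Y_g(\omega,i,b)$ for all $(i,b)$. The values for $b=(1,\dots,1)$ and $b=(2,\dots,2)$ determine $e^i$ and $\sigma^i$. So the completions determine $\omega$, and Lemma 1(a) gives the first claim. By Lemma 1(b), each upper layer of a sound diagram then has at least $(k+1)A$ nodes, which gives the lower bound.

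An exact diagram stores $(g,\omega)$ in the upper layers, and afterward stores $g$ and the required value. There are at most $B$ required values for each $g$. The number of nodes is at most

$$2+(k+1)(1+CAB+AB+B)\le(k+1)(C+2)AB.\qquad\square$$

**Lemma 4** *If $G$ is 3-colorable, then $s_k\le(C+2)AB$.*

*Proof* Let $\varphi$ be a proper 3-coloring. For $e\in E^R$, let $\kappa_e\in\Pi^R$ satisfy $\kappa_e(b)=\varphi(e(b))$ for all $b\in\{1,2\}^R$. After reading $g$ and $\omega$, the diagram forgets $g$ and stores $((e^1,\pi^1),\dots,(e^k,\pi^k))\in\Omega$, where

$$\pi^i=\begin{cases}\sigma^i&\text{if }i>g,\\ \sigma^i\circ\kappa_{e^i}^{-1}&\text{if }i\le g.\end{cases}$$

After reading $(i,b)$, it stores only $(i,v,\pi^i)$, where $v=e^i(b)$. It then reads and stores $g'$. The only value it allows for $y$ is $(v,\pi^i)$ if $i>g'$, and $(v,\pi^i(\varphi(v)))$ if $i\le g'$.

For $i\le g$ we have $\pi^i(\varphi(v))=\pi^i(\kappa_{e^i}(b))=\sigma^i(b)$. The allowed value is therefore the required one whenever $g'=g$, and (2) holds. The only possible negative costs are $-K,\dots,-kK$, so the diagram is $k$-sound. Its upper layers have at most $A$ nodes each, and its lower layers at most $B$. The other layers together have at most $2+(k+1)(B+1)\le AB$ nodes. □

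**Lemma 5** *If the $R$-fold game on $G$ is won with probability at most $\theta^R$, then $s_\infty\ge(k+1)(C-1)AB$.*

*Proof* Let $D$ be a smallest two-sided sound diagram. Since $|D|\le s_0$ and there are $A$ lower layers, Lemma 3 shows that some lower layer $Z$ satisfies

$$|Z|\le(k+1)(C+2)B=\lambda|V|^R6^R.$$

By Lemma 1(a), all prefixes with tag $g$ that reach a given node of $Z$ have the same required value. If there are such prefixes, we call this the *$g$-value* of the node.

Fix an upper layer. Let $u_g(\omega)$ be the node of this layer reached by $g$ and $\omega$, and let $W_g=u_g(\Omega)$. By Lemma 3, each map $u_g$ is injective. Fix tags $g<h$ and put $\mu=|W_g\cap W_h|/A$. We claim that

$$\mu\le2\sqrt{\lambda\theta^R}.\tag{4}$$

Assume $\mu>0$. For $(v,\sigma)\in V^R\times\Pi^R$, let $\Lambda(v,\sigma)$ be the set of $c\in\{1,2,3\}^R$ such that some node of $Z$ has $g$-value $(v,\sigma)$ and has $h$-value $(\tilde v,c)$ for some $\tilde v$. Each node of $Z$ contributes at most one element to at most one of these lists. Their average size is therefore at most $\lambda$.

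Consider the following strategy. The players share uniformly random values of $\sigma^h$ and of $(e^j,\sigma^j)$ for $j\ne h$. The first player takes the question $e$ as $e^h$, which completes a uniformly distributed $\omega\in\Omega$. With probability $\mu$, there is an $\tilde\omega$ with $u_g(\omega)=u_h(\tilde\omega)$. In that case the first player answers the component $\tilde\sigma^h$ of $\tilde\omega$. The second player sees $v=e(b)$ and answers a uniformly random element of $\Lambda(v,\sigma^h)$. A player whose answer is undefined answers arbitrarily.

Suppose $\tilde\omega$ exists. Starting at the common node, follow the idle arcs and the arc labeled $(h,b)$ down to $Z$. Because $g<h$, the node reached has $g$-value $(v,\sigma^h)$ and $h$-value $(\tilde e^h(b),\tilde\sigma^h(b))$. Hence the winning answer $\tilde\sigma^h(b)$ belongs to $\Lambda(v,\sigma^h)$.

Since $G$ is regular, $(v,\sigma^h)$ is uniform on $V^R\times\Pi^R$. By Markov's inequality, the list has more than $2\lambda/\mu$ elements with probability at most $\mu/2$. So with probability at least $\mu/2$, both $\tilde\omega$ exists and the list has at most $2\lambda/\mu$ elements. The players thus win with probability at least $\mu^2/(4\lambda)$, and (4) follows.

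Applying (4) to all pairs of tags and using (3), we find that the upper layer has at least

$$\sum_g|W_g|-\sum_{g<h}|W_g\cap W_h|\ \ge\ (k+1)A\bigl(1-k\sqrt{\lambda\theta^R}\bigr)\ \ge\ (k+1)A(1-1/C)$$

nodes. Summing over the $CB$ upper layers completes the proof. □

**Theorem 2** *Fix $\Delta\ge0$, an integer $k\ge1$, and $0<\varepsilon<1/3$. It is NP-hard to distinguish instances with*

$$s_k\le(1+\varepsilon)\frac{N}{k+1}\qquad\text{from instances with}\qquad s_\infty\ge(1-\varepsilon)N.$$

*This holds even when all objective coefficients have absolute value at most $k(\lfloor\Delta\rfloor+1)$.*

*Proof* Take $C=\lceil4/\varepsilon\rceil$, construct the tagged problem for a graph from Fact 1, and apply Lemma 2 with $P=CS_{\max}^2$. This takes polynomial time because $k$, $C$ and $R$ are constants. The resulting instance has $N=\hat s_0$. If $G$ is 3-colorable, Lemmas 2–4 give

$$\frac{\hat s_k}{N}\le\Bigl(1+\frac1C\Bigr)\frac{C+2}{(k+1)C}\le\frac{1+4/C}{k+1}.$$

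In the other case, Lemmas 2, 3 and 5 give

$$\frac{\hat s_\infty}{N}\ge\frac{C}{C+1}\cdot\frac{C-1}{C+2}\ge1-\frac4C.\qquad\square$$

**Corollary 1** *For each fixed $k\ge1$, the constant $k+1$ in Theorem 1 cannot be lowered. Returning the smallest sound diagram approximates the smallest $k$-sound diagram within the ratio $k+1$, and no polynomial-time algorithm achieves a smaller constant ratio unless P = NP.*

*Proof* For the first claim, apply the construction to the 3-colorable graph $K_{5,5}$ and let $\varepsilon\to0$. The ratio $k+1$ is Theorem 1. For small enough $\varepsilon$, an algorithm with a smaller ratio would return fewer than $(1-\varepsilon)N$ nodes in the first case of Theorem 2, which is impossible in the second. □

## 6 An Unrestricted Number of Superoptimal Values

To obtain a gap of $N^{1-\varepsilon}$, we need a problem in which the number of tags is close to $N$. We use two mechanisms. The first prevents a large set of tags from sharing a node unless a given graph has large independent sets. The second ensures that almost nothing is gained when only small sets of tags share nodes.

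Write $\chi(G)$ for the chromatic number of $G$ and $\alpha(G)$ for its independence number.

**Fact 2** *For every $\delta>0$, it is NP-hard to distinguish $m$-vertex graphs with $\chi(G)\le m^\delta$ from those with $\alpha(G)\le m^\delta$.*

Feige and Kilian [7] obtained this gap with a randomized reduction, and Zuckerman's proof for the chromatic number [15] makes the reduction deterministic. These proofs work with the fractional chromatic number. It is within a factor $1+\ln m$ of $\chi(G)$, and this factor is absorbed in $\delta$.

Fix $0<\varepsilon<1/3$, and put $\ell=\lceil31/\varepsilon\rceil$, $d=\ell^2$ and $\delta=1/d$. Let $G$ have vertex set $V=\{0,\dots,m-1\}$, and put

$$M=m^\ell,\qquad\Gamma=m^d=M^\ell,\qquad L=M^5.$$

Graphs of bounded size can be handled directly, so we may assume

$$m^\delta\ge2^\ell,\qquad M\ge\max\{d(2d+\ell+4),\,4/\varepsilon,\,K\}.\tag{5}$$

Choose a prime $q$ with $dM\le q\le2dM$, and note that $q<M^2$. Regard $V$ as a subset of the field $\mathbb F_q$. Each $g\in V^d$ defines a polynomial hash function on $\mathbb F_q^2$,

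$$H_g(\xi,\eta)=\eta+\sum_{i=1}^d g_i\xi^i.$$

We define a tagged problem with the following variables, in order:

1. a tag $g_1,\dots,g_d\in V$;
2. variables $a_1\in\mathbb F_q^2$ and $a_2,\dots,a_L\in\mathbb F_q^2\cup\{*\}$;
3. one variable $\tau=(i,v_1,\dots,v_\ell)\in\{1,\dots,d\}\times V^\ell$;
4. variables $b_1,\dots,b_\ell\in\{1,\dots,M^2\}$;
5. variables $y_1\in\mathbb F_q$ and $y_2\in\{1,\dots,M^2\}$;
6. the copy $g_1',\dots,g_d'$.

Once $a_1$ is assigned, the *current point* is the last $a_j$ assigned so far that differs from $*$. The *current value* is its image under $H_g$. An assignment is feasible when $g'=g$ and the following hold:

- **(F1)** $y_1$ is the current value after $a_L$.
- **(F2)** If $v_1,\dots,v_\ell$ form an $\ell$-clique of $G$ and $g_i=v_j$, then $y_2=b_j$.

There are polynomially many nogoods. For (F1), each nogood specifies $g$, a point $a_j$, the values $a_{j+1}=\dots=a_L=*$, and an incorrect $y_1$. For (F2), each involves four variables. All domains have at most $M^4$ elements.

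Call the layer immediately after $a_j$ *memory layer $j$*. Every prefix that ends before $y_1$ has a completion. Two prefixes of a memory layer that have the same tag and different current values have different completions, as one sees by continuing with $*$'s. Lemma 1(a) therefore gives the following property of two-sided sound diagrams.

- **(V)** Prefixes with the same tag that reach the same node of a memory layer have the same current value.

In particular, each tag reaches at least $q$ nodes of each memory layer.

**Lemma 6** *We have $\Gamma qL\le s_0\le\Gamma q(L+M^4)<M^{2\ell}$.*

*Proof* The lower bound follows from (V) and Lemma 1(b). An exact diagram stores the tag and the current value, so each memory layer has $\Gamma q$ nodes. Afterward it also stores $\tau$ and the one $b_j$, if any, to which (F2) applies. There are $2d+\ell+4$ layers other than the memory layers, each with at most $\Gamma q\cdot dM\cdot M^2$ nodes. By (5), they contribute at most $\Gamma qM^4$. Finally, $\Gamma q(L+M^4)\le2M^{\ell+7}<M^{2\ell}$. □

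**Lemma 7** *If $\chi(G)\le m^\delta$, then $s_\infty\le M^{21}$.*

*Proof* Let $\varphi$ be a proper coloring with at most $m^\delta$ colors. While reading the tag, the diagram stores only the colors $\varphi(g_1),\dots,\varphi(g_d)$. There are at most $m^{\delta d}=m$ such sequences. It then also stores the current point $(\xi,\eta)$, and later $\tau$.

If $v_1,\dots,v_\ell$ form an $\ell$-clique, their colors are distinct, so at most one index $j$ has $\varphi(v_j)=\varphi(g_i)$. Call this index *relevant*. If they do not form an $\ell$-clique, no index is relevant. The diagram stores $b_j$ for the relevant index, if there is one, and then stores $y_1$ and $y_2$.

While reading $g'$, the diagram accumulates the sum $H_{g'}(\xi,\eta)$. It omits arcs in only two situations. It omits the arc $g_i'=v_j$ when $j$ is relevant and $y_2\ne b_j$. It also omits any arc into $t$ that would make the final sum differ from $y_1$.

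Suppose $g'=g$. The second rule enforces exactly (F1). The first enforces exactly (F2), because whenever $g_i=v_j$ belongs to the clique, $j$ is the relevant index. So (2) holds.

The stored items are the colors, the point, $\tau$, one $b_j$, $y_1$, $y_2$ and the partial sum. Each layer therefore has at most

$$m\cdot q^2\cdot dM\cdot M^2\cdot q\cdot M^2\cdot q\le M^{15}$$

nodes, and there are at most $M^6$ layers. □

The next two lemmas analyze the two mechanisms.

**Lemma 8** *Suppose $\alpha(G)\le m^\delta$, and let $D$ be a smallest two-sided sound diagram. Then each node of a memory layer is reached by at most $M$ tags.*

*Proof* Let $T$ be the set of tags that reach such a node $u$, and let $T_i=\{g_i\mid g\in T\}$. Suppose some $T_i$ contains an $\ell$-clique $v_1,\dots,v_\ell$. For each $j$, choose a prefix $p_j$ that reaches $u$ and whose tag has $v_j$ in position $i$.

Put $\tau=(i,v_1,\dots,v_\ell)$. For each $b\in\{1,\dots,M^2\}^\ell$, the labels $(*,\dots,*,\tau,b)$ lead from $u$ to some node $u(b)$, because appending them to $p_1$ gives a prefix with a completion. If $b_j\ne\tilde b_j$, the corresponding two extensions of $p_j$ have the same tag but require different values of $y_2$. So $u(b)\ne u(\tilde b)$ by Lemma 1(a). This gives $M^{2\ell}$ distinct nodes, whereas $|D|\le s_0<M^{2\ell}$ by Lemma 6.

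Thus $T_i$ contains no $\ell$-clique. It also contains no independent set of size $\alpha+1$, where $\alpha=\alpha(G)$. The Erdős–Szekeres bound on Ramsey numbers [5], together with (5), gives

$$|T_i|<\binom{\alpha+\ell-1}{\ell-1}\le(\alpha+1)^{\ell-1}\le(2m^\delta)^{\ell-1}\le m^{\delta\ell}=m^{1/\ell}.$$

Hence $|T|\le\prod_i|T_i|\le m^{d/\ell}=M$. □

**Lemma 9** *If $\alpha(G)\le m^\delta$, then $s_\infty\ge\Gamma q(L-1)$.*

*Proof* Let $D$ be a smallest two-sided sound diagram. Let each node of a memory layer divide one unit of charge equally among the tags that reach it. By Lemma 8, each of these tags receives at least $1/M$. It suffices to show that every tag $g$ receives at least $q(L-1)$ in total.

Say that $g$ is *shared* in memory layer $j$ if some node of that layer is reached by both $g$ and another tag. If $g$ is not shared in a layer, then by (V) it receives at least $q$ there.

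Now suppose $g$ and $h\ne g$ both reach a node $u$ of memory layer $j<L$. For each point $a\in\mathbb F_q^2$, an arc labeled $a$ leaves $u$. Its head is reached by $g$ with current value $H_g(a)$, and by $h$ with current value $H_h(a)$. By (V), points with different pairs $(H_g(a),H_h(a))$ lead to different nodes.

The difference $H_g-H_h=\sum_i(g_i-h_i)\xi^i$ is a nonconstant polynomial in $\xi$ of degree at most $d$. It takes each value at most $d$ times, and so takes at least $q/d$ values. For any fixed $\xi$, varying $\eta$ makes $H_g$ take all $q$ values. There are therefore at least $q^2/d\ge qM$ different pairs. It follows that $g$ is shared in memory layer $j+1$, reaches at least $qM$ nodes there, and receives at least $q$ from them.

So $g$ receives at least $q$ from every memory layer, except possibly the first one in which it is shared. □

**Theorem 3** *Fix $\Delta\ge0$ and $0<\varepsilon<1/3$. It is NP-hard to distinguish instances with*

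$$s_\infty\le N^\varepsilon\qquad\text{from instances with}\qquad s_\infty\ge(1-\varepsilon)N.$$

*This holds even when the absolute values of the objective coefficients sum to at most $N$.*

*Proof* Construct the tagged problem for a graph from Fact 2, and apply Lemma 2 with $P=M^9$. This takes time polynomial in $m$ because $\ell$ is constant. We have $S_{\max}^2\le M^8$, and the resulting instance has $N=\hat s_0\ge s_0\ge M^\ell$.

If $\chi(G)\le m^\delta$, Lemma 7 gives

$$\hat s_\infty\le(M^9+M^8)M^{21}\le M^{31}\le N^\varepsilon.$$

If $\alpha(G)\le m^\delta$, Lemmas 6 and 9 give

$$\frac{\hat s_\infty}{N}\ge\frac{M^9}{M^9+M^8}\cdot\frac{M^5-1}{M^5+M^4}\ge1-\frac3M\ge1-\varepsilon.$$

The absolute values of the objective coefficients sum to $Km(\Gamma-1)\le\Gamma qL\le s_0\le N$. □

**Corollary 2** *Fix $0<\varepsilon<1/3$, and consider a polynomial-time algorithm that returns a two-sided sound diagram for every instance. Unless P = NP, it returns at least $(1-\varepsilon)N$ nodes on some instance for which $N^\varepsilon$ nodes suffice.*

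*Proof* Otherwise the size of its output would distinguish the two cases of Theorem 3. □

Every two-sided sound diagram for the instances of Theorem 3 is $N$-sound. By the remark after Theorem 1, it can be queried in time polynomial in $N$ and its own size. The difficulty lies in finding the diagram.

## 7 Binary Decision Diagrams with a Hyperplane as Care Set

An ordinary OBDD [1] has two sinks, and its arcs may skip variables. The gap persists in this model, so it does not depend on our convention that arcs join consecutive layers. The size of an OBDD is its number of decision nodes.

**Corollary 3** *Fix $0<\varepsilon<1/3$. Suppose we are given the reduced OBDD of a Boolean function $F$, of size $N$, and an integer vector $c$ with $\sum_j|c_j|\le N$. Consider the OBDDs with the same variable ordering that agree with $F$ on $\{x\mid cx=0\}$. It is NP-hard to distinguish whether one of them has size at most $N^\varepsilon$, or all have size at least $(1-\varepsilon)N$.*

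*Proof* Take the 0–1 program in the proof of Theorem 3, with $\Delta=0$. Let $F$ indicate its feasible set, and let $c$ be its cost vector. Let $s_0$ and $s_\infty$ refer to the underlying tagged problem, and let $N^*$ be the least size of an OBDD that agrees with $F$ on the hyperplane. A layered diagram becomes an OBDD when its missing arcs are sent to the 0-sink. So Lemma 2 gives $N\le(P+M^8)s_0$ and $N^*\le(P+M^8)s_\infty$.

Conversely, let $O$ agree with $F$ on the hyperplane. Flipping a padding variable in a feasible solution gives an infeasible point on the hyperplane. The path of every feasible solution in $O$ must therefore test every padding variable.

In each group of $P-1$ padding variables, select one that labels the fewest nodes. Form a layer from the nodes with this label that lie on the path of a feasible solution. The first such layer has one node. All nodes in the last lead to the 1-sink on zeros, and we identify them. Joining consecutive layers as in Lemma 2 yields a diagram $D$ with

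$$S\subseteq\mathrm{Sol}(D)\subseteq\{x\mid O\text{ accepts }\hat x\}.$$

This diagram is two-sided sound, and it is exact if $O$ computes $F$. The size of $O$ is at least $(P-1)|D|$. Hence $N^*\ge(P-1)s_\infty$ and $N\ge(P-1)s_0$.

As in Theorem 3, we have $\sum_j|c_j|\le s_0\le N$, and $\chi(G)\le m^\delta$ implies $N^*\le M^{31}\le N^\varepsilon$. If $\alpha(G)\le m^\delta$, then

$$\frac{N^*}{N}\ge\frac{M^9-1}{M^9+M^8}\cdot\frac{M^5-1}{M^5+M^4}\ge1-\frac4M\ge1-\varepsilon.\qquad\square$$

## 8 Conclusion

We examined how far sound reduction can be improved by admitting superoptimal solutions, for a fixed variable ordering. With $k$ superoptimal values, the possible saving approaches a factor of $k+1$ and never exceeds it. With no limit on their number, a diagram of $N$ nodes can shrink to $N^\varepsilon$. In both settings, no polynomial-time algorithm can be guaranteed to remove even a fixed fraction of the nodes when such savings exist, unless P = NP. This contrasts with spurious solutions of high cost, whose full benefit is obtained by greedy merging.

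These are worst-case statements, and they do not preclude useful heuristics. One open question is whether two-sided diagrams can be minimized efficiently for natural classes, such as set covering problems with unit costs. Another is whether the same gaps hold when the algorithm may also choose the variable ordering, on which our constructions depend.

## References

1. Bryant, R.E.: Graph-based algorithms for Boolean function manipulation. IEEE Transactions on Computers **C-35**, 677–691 (1986)
2. Câmpeanu, C., Sântean, N., Yu, S.: Minimal cover-automata for finite languages. Theoretical Computer Science **267**, 3–16 (2001)
3. Chalermsook, P., Laekhanukit, B., Nanongkai, D.: Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In: Proceedings of FOCS (2014). arXiv:1408.0828
4. Chuzhoy, J., Kim, D.H.K., Nimavat, R.: Almost polynomial hardness of node-disjoint paths in grids. In: Proceedings of STOC (2018). Numbering refers to arXiv:1711.01980
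5. Erdős, P., Szekeres, G.: A combinatorial problem in geometry. Compositio Mathematica **2**, 463–470 (1935)
6. Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM Journal on Computing **32**, 172–195 (2002)
7. Feige, U., Kilian, J.: Zero knowledge and the chromatic number. Journal of Computer and System Sciences **57**, 187–199 (1998)
8. Hadžić, T., Hooker, J.N.: Cost-bounded binary decision diagrams for 0–1 programming. In: Proceedings of CPAIOR, *Lecture Notes in Computer Science*, vol. 4510. Springer (2007)
9. Hirata, K., Shimozono, S., Shinohara, A.: On the hardness of approximating the minimum consistent OBDD problem. In: Proceedings of SWAT, *Lecture Notes in Computer Science*, vol. 1097. Springer (1996)
10. Kristensen, J.T., Miltersen, P.B.: Finding small OBDDs for incompletely specified truth tables is hard. Electronic Colloquium on Computational Complexity, Report TR06-004 (2006)
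11. Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. Journal of the ACM **40**, 95–142 (1993)
12. Raz, R.: A parallel repetition theorem. SIAM Journal on Computing **27**, 763–803 (1998)
13. Sauerhoff, M., Wegener, I.: On the complexity of minimizing the OBDD size for incompletely specified functions. IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems **15**, 1435–1437 (1996)
14. Serra, T., Hooker, J.N.: Compact representation of near-optimal integer programming solutions. Mathematical Programming **182**, 199–232 (2020). Numbering refers to the preprint of May 2017
15. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing **3**, 103–128 (2007)
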